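\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Limits, and Limit Sets, of Iterated Probability Density Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which long-run behaviours are possible when the probability density quantile (pdQ) transformation is applied repeatedly and the iterates remain relatively compact in $L_1$. The results hold on the line, and in every dimension when Rosenblatt's quantile map is used. The main theorem says that a relatively compact sequence of densities is asymptotic to the iterates of a single density if and only if it obeys the pdQ recursion in the limit. Hence the limit sets of relatively compact orbits are exactly the compact invariant sets on which the transformation is chain transitive, and every chain transitive homeomorphism of a compact metric space occurs on one of them. All $L_1$ limits are found explicitly. Apart from the uniform density, they are built from periodic perturbations of the normal density. Without compactness, every distribution on the closed unit cube is the weak limit of the iterates of some density, and the even iterates can follow any prescribed sequence of densities in $L_1$.
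\end{abstract}

{\em Keywords: chain transitivity; comparison density; exponential family; fixed point; Rosenblatt transformation; shadowing; size bias}

\section{Introduction}

\subsection{Background and summary}

The probability density quantile (pdQ) $f^*$ of a square-integrable density $f$ was introduced by Staudte (2017), following Parzen (1979), as a description of shape that is free of location and scale. It is itself a density, so it can be transformed again, giving the {\em orbit} $f^*,f^{2*},f^{3*},\dots$. Staudte \& Xia (2018) proved that the orbit converges in $L_2$ to the uniform density exactly when $\mu_n\mu_{n+2}/\mu_{n+1}^2\to1$, where $\mu_n=\int f^n$, and that this holds for every bounded $f$. They found no infinite orbit that behaves otherwise, interpreted the iteration as a steady loss of information, and expected multivariate analogues. Their work leaves a basic question open: what else can an orbit do?

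The closest earlier results concern the distribution of the {\em values} of a density. On that distribution the transformation acts by size biasing and rescaling. The non-degenerate laws invariant under this operation are known to be periodic modulations of the lognormal law; see Chihara (1970), Vardi {\em et al.} (1981), Pakes \& Khattree (1992), Pakes (1996), L\'opez-Garc\'ia (2009) and the survey of Arratia {\em et al.} (2019). In a related direction, Balkema {\em et al.} (1999) showed that the non-degenerate affine limit laws of a univariate exponential family are normal or gamma. These theorems identify invariant or limiting laws. Here we also follow the arrangement of the values, which is what makes a shape, and we treat orbits that do not converge.

In Section~\ref{sec:defns} the pdQ is defined in every dimension by means of the transformation of Rosenblatt (1952). The main result is Theorem~\ref{main}, a necessary and sufficient condition for an $L_1$ relatively compact sequence of densities to be asymptotic to an orbit. From it we obtain all limit sets of relatively compact orbits in Theorem~\ref{sets}. All $L_1$ limits are listed in Theorem~\ref{fixed}. Theorem~\ref{free} shows that weak limits, and limits of the even iterates, obey no restriction at all. To our knowledge these four theorems are new already on the line. Their scope is discussed in Section~\ref{sec:summary}.

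\subsection{Definitions and exponential families}\label{sec:defns}

Fix $d\ge1$. Let $U$ have the uniform distribution $\U$ on $C=(0,1)^d$, and let $\D$ be the set of probability densities on $C$. We write $\|\cdot\|$ for the $L_1$ norm, and convergence and compactness in $\D$ refer to this norm. For vectors, $|\cdot|$ is the maximum norm. Functions are Borel, and identities between them hold almost everywhere. We write $p(A)=\int_Ap$, and $\varphi,\Phi$ for the standard normal density and distribution function.

Let $X\sim p$, a density on $\R^d$. The Rosenblatt map $F_p$ has coordinates
\[
F_{p,i}(x)=\PP(X_i\le x_i\mid X_1=x_1,\dots,X_{i-1}=x_{i-1}).
\]
The quantile map $Q_p$ inverts these conditional distribution functions in turn. Thus $F_p(X)\sim\U$ and $Q_p(F_p(X))=X$. For $d=1$ they are the usual distribution and quantile functions.

Call a map $S$ {\em order-preserving} if, off a null set for the measure under discussion, each $S_i$ depends only on $x_1,\dots,x_i$ and is strictly increasing in $x_i$. The map $F_p$ is an example. Such maps do not change conditional ranks, so
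\begin{equation}\label{rank}
X\sim p,\quad S(X)\sim p'\qquad\Longrightarrow\qquad F_{p'}(S(X))=F_p(X).
\end{equation}

\begin{definition}
If $\kappa(f):=\int f^2<\infty$, the {\em pdQ} of the density $f$ is $f^*=(f\circ Q_f)/\kappa(f)\in\D$. Put $f^{0*}=f$ and $f^{(n+1)*}=(f^{n*})^*$. We say $f$ has {\em infinite $*$-order} if all these exist. For densities $q\ll p$, the {\em comparison density} is $[p,q]=(q/p)\circ Q_p\in\D$.
\end{definition}

For $d=1$ this is the pdQ of Staudte (2017). In general $f^*$ is unchanged by translations and by lower triangular linear maps with positive diagonal, so an elliptical family has a single pdQ. The comparison density (see Parzen, 2004) is the density of $F_p(X)$ when $X\sim q$.

Every pdQ is positive almost everywhere. For $g\in\D$ we have $\kappa(g)=1+\int(g-1)^2$. Since $Q_g(U)\sim g$, a positive square-integrable $g\in\D$ satisfies
\begin{equation}\label{moments}
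\int (g^*)^j=\kappa(g)^{-j}\int g^{j+1},\qquad j\in\mathbb Z.
\end{equation}

\begin{proposition}\label{expfam}
Let $r_t$, $t=0,1,\dots$, be densities on $\R^d$ with $r_t\propto r_0\zeta^t$, where $\zeta>0$. Then $[r_t,r_{t+1}]^*=[r_{t+1},r_{t+2}]$.
\end{proposition}

{\bf Proof of Proposition \ref{expfam}:} Put $s_t=\int r_0\zeta^t$ and $g=[r_t,r_{t+1}]$. If $X\sim r_{t+1}$, then $V=F_{r_t}(X)\sim g$ and $g(V)=\zeta(X)s_t/s_{t+1}$. Hence
\begin{equation}\label{kappa}
\kappa(g)=\E g(V)=s_ts_{t+2}/s_{t+1}^2 .
\end{equation}
By (\ref{rank}), $F_g(V)=F_{r_{t+1}}(X)$. Therefore $g^*(F_{r_{t+1}}(X))=g(V)/\kappa(g)=r_{t+2}(X)/r_{t+1}(X)$. \qed

We also need some elementary continuity properties; compare Bogachev {\em et al.} (2005).

\begin{proposition}\label{cont}
Let $p,q,p_n$ be densities and $\phi,\phi_n$ real functions.
\begin{description}
\item{(i)} $\int p\,|F_{q,i}-F_{p,i}|\le2\|p-q\|$ for each $i$.
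\item{(ii)} If $(U,\phi_n(U))$ converges in distribution to $(U,\phi(U))$, then $\phi_n(U)\to\phi(U)$ in probability. If also $\phi_n,\phi\in\D$, then $\|\phi_n-\phi\|\to0$.
\item{(iii)} If $\|p_n-p\|\to0$ and $\phi_n\to\phi$ in probability under $p$, then $\phi_n(Q_{p_n}(U))\to\phi(Q_p(U))$ in probability.
\end{description}
\end{proposition}

{\bf Proof of Proposition \ref{cont}:} (i) Write $F_{p,i}=A_p/D_p$, where $D_p$ is the marginal density of the first $i-1$ coordinates. Both $|A_p-A_q|$ and $|D_p-D_q|$ are at most $\delta=\int|p-q|\,dx_i\cdots dx_d$. So $|F_{q,i}-F_{p,i}|\le2\delta/D_p$, which we integrate against $p$.

(ii) For bounded continuous $\psi$, we have $\E[|\phi_n(U)-\psi(U)|\wedge1]\to\E[|\phi(U)-\psi(U)|\wedge1]$. The limit can be made arbitrarily small by the choice of $\psi$, which proves the first claim. The second follows from Scheff\'e's lemma.

(iii) The pair $(U,\phi_n(Q_{p_n}(U)))$ has the law of $(F_{p_n},\phi_n)$ under $p_n$. By (i), this converges weakly to the law of $(F_p,\phi)$ under $p$. Now apply (ii). \qed

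\section{Long-run behaviour of density shapes via a shadowing theorem}

\subsection{Conditions for a sequence of shapes to be followed by an orbit}

We begin by showing that the transformation has a closed graph.

\begin{proposition}\label{closed}
Let $g_n\in\D$ be square integrable, with $g_n\to g$ and $g_n^*\to h$ in $\D$. Then $\kappa(g_n)\to\kappa(g)<\infty$ and $h=g^*$. In particular, $*$ and $\kappa$ are continuous on any compact set that $*$ maps into itself.
\end{proposition}

{\bf Proof of Proposition \ref{closed}:} By Proposition~\ref{cont}(iii), $\kappa(g_n)g_n^*\to g\circ Q_g$ in probability. Since $g_n^*\to h$ and $h>0$ on a set of positive measure, $\kappa(g_n)$ has a finite limit $c$, with $ch=g\circ Q_g$. Integration gives $c=\kappa(g)$. The last assertion follows by passing to subsequences. \qed

The next proposition turns a countable mixture of exponential families into an orbit. It removes the mixing variable by interleaving the components finely, in the spirit of the purification of Dvoretzky {\em et al.} (1951).

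Let $a_n\ge0$ and $Z_n>0$, $n\ge0$, be functions on $C$ such that
\[
0<s_t:=\sum_n\int a_nZ_n^t<\infty,\qquad t=0,1,\dots.
\]
Under $\PP_t$, let $(N,X)$ have joint density $a_n(x)Z_n(x)^t/s_t$, and let $p_t$ be the density of $X$. The laws $\PP_t$ have the same null sets. Put $X'=(X_1,\dots,X_{d-1})$; for $d=1$, conditioning on $X'$ is vacuous.

\begin{proposition}\label{weave}
Given numbers $\epsilon_t>0$, there are $f\in\D$ of infinite $*$-order and functions $V_t$ of $(N,X)$ such that, for all $t\ge0$:
\begin{description}
\item{(i)} $V_t\sim\U$ under $\PP_t$, and $V_t\sim f^{t*}$ under $\PP_{t+1}$;
\item{(ii)} $f^{t*}(V_t)=Z_N(X)\,s_t/s_{t+1}$;
\item{(iii)} $|V_t-F_{p_t}(X)|\le\one_{\{N<t/3\}}+\PP_t(N<t/3\mid X')+\Delta_t$, where $\Delta_t\ge0$ and $\E_t\Delta_t+\E_{t+1}\Delta_t\le\epsilon_t$.
\end{description}
\end{proposition}

{\bf Proof of Proposition \ref{weave}:} Let
\[
\delta_t(m)=\max_{1\le i\le m}\PP_t\big((i-1)/m<X_d\le i/m\mid X'\big),
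\]
which tends to $0$ almost surely as $m\to\infty$. Choose integers $m_n$ with $\E_t\delta_t(m_n)+\E_{t+1}\delta_t(m_n)\le2^{-n-2}\epsilon_t$ for all $t\le3n$. Put $\Delta_t=2\sum_{n\ge t/3}\delta_t(m_n)$.

Order the pairs $(n,y)$, with $n\ge0$ and $0<y<1$, lexicographically according to
\[
\big(\lceil m_ny\rceil/m_n,\ n,\ y\big).
\]
Each {\em block} $\{(n,y):(i-1)/m_n<y\le i/m_n\}$ is an interval for this order. Give the pairs the probability density $2^{-n-1}$, and let $\tau(n,y)$ be the probability of the set of predecessors of $(n,y)$. Then $\tau$ is strictly increasing for the order, and affine on each block.

Consequently $Y=(X',\tau(N,X_d))$ determines $(N,X)$ and has a density $r_t$ under $\PP_t$. Writing $Z_N(X)=\zeta(Y)$, we have $r_t=r_0\zeta^ts_0/s_t$. Put $f=[r_0,r_1]$ and $V_t=F_{r_t}(Y)$. Proposition~\ref{expfam} gives $f^{t*}=[r_t,r_{t+1}]$, and (i) and (ii) follow.

The first $d-1$ coordinates of $V_t$ and $F_{p_t}(X)$ coincide. The last coordinate of $V_t$ is the measure, under $\PP_t(\cdot\mid X')$, of the set of predecessors of $(N,X_d)$. Let $\rho=\lceil m_NX_d\rceil/m_N$. For each $n$, this set differs from $\{(n,y):y\le\rho\}$ only within the block with $(i-1)/m_n<\rho\le i/m_n$. So the last coordinate differs from the conditional distribution function of $X_d$ at $\rho$ by at most $\PP_t(N<t/3\mid X')+\Delta_t/2$. Replacing $\rho$ by $X_d$ costs at most $\delta_t(m_N)$, which is at most $\Delta_t/2$ when $N\ge t/3$. This proves (iii). \qed

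\begin{thm}\label{main}
For a sequence $(g_n)_{n\ge0}$ that is relatively compact in $\D$, the following are equivalent:
\begin{description}
\item{(i)} there is a density $f$ of infinite $*$-order with $\|f^{n*}-g_n\|\to0$;
\item{(ii)} whenever $g_n\to g$ along a subsequence of indices $n$, the limit $g$ is square integrable and $g_{n+1}\to g^*$ along the same indices.
\end{description}
\end{thm}

\noindent{\bf Remark} No rate is required in (ii), so the errors in the recursion need not be summable. In the language of dynamical systems this is a shadowing theorem (Bowen, 1975) for asymptotic pseudo-orbits (Bena\"im \& Hirsch, 1996). The classical proofs rest on hyperbolicity, which fails here: Example~1 gives a curve of fixed points through the uniform density. Instead we attach an exponential family to each $g_n$ and mix these families. The weights are chosen so that at time $t$ only those with $n$ near $t$ are visible.

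\medskip
{\bf Proof of Theorem \ref{main}:} (i) $\Rightarrow$ (ii): Along the subsequence $f^{n*}\to g$, and every limit point of $g_{n+1}$ is a limit point of $(f^{n*})^*$. Apply Proposition~\ref{closed} and relative compactness.

(ii) $\Rightarrow$ (i): There are four steps.

\smallskip
{\em Step 1: moment bounds.} Let $\Omega$ be the compact set of limit points of $(g_n)$. By (ii), $*$ maps $\Omega$ into $\Omega$. It is also onto, as we see by passing to a subsequence along which $g_{n-1}$ converges. So the members of $\Omega$ are positive. By Proposition~\ref{closed}, $*$ is continuous and $\kappa$ is bounded on $\Omega$.

Put $B_j=\sup_{g\in\Omega}\int g^j$, so that $B_0=B_1=1$ and $B_2<\infty$. From (\ref{moments}) we get $B_{j+1}\le B_2^jB_j$ for $j\ge1$. Since $*$ is onto, we also get $B_j\le B_2^{|j|}B_{j+1}$ for $j<0$. Hence $B_j<\infty$ for every integer $j$.

Replace each $g_n$ by a nearest point of $\Omega$, which affects neither (i) nor (ii). Then $\|g_{n+1}-g_n^*\|\to0$, because both terms tend to $g^*$ along any subsequence on which $g_n\to g$. As $\int1/g_n^*\le B_{-1}$, it follows that
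\begin{equation}\label{ratio}
g_{n+1}(U)/g_n^*(U)\to1\quad\mbox{in probability.}
\end{equation}

\smallskip
{\em Step 2: a sequence that is locally an exponential family.} Define positive densities $q_n$ on $C$ by
\begin{equation}\label{axis}
q_0=1,\qquad h_n=g_n\circ F_{q_n},\qquad q_{n+1}=q_nh_n .
\end{equation}
(On the line, such reweighting by a function of the rank is studied by Ataei \& Forouzi, 2026.) Then $[q_n,q_{n+1}]=g_n$ and $\int q_nh_n^j\le B_j$. By the Cauchy--Schwarz inequality,
\[
q_{n+1}(A)^2\le B_2\,q_n(A),\qquad q_n(A)^2\le B_{-1}\,q_{n+1}(A).
\]
Thus convergence in probability under $q_{n+j}$, as $n\to\infty$, means the same thing for every fixed $j$.

Put $b_0=c_0=1$ and
\[
c_{n+1}=\kappa(g_n)c_n,\qquad b_{n+1}=b_nc_n,\qquad z_n=c_nh_n,\qquad e_{n,t}=b_nq_nz_n^{t-n}/b_t .
\]
Since $c_n$ is non-decreasing, $b_nc_n^{t-n}\le b_t$ for all $n,t\ge0$. Therefore
\begin{equation}\label{ui}
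e_{n,n+j}\le q_nh_n^j,\qquad\int_Ae_{n,n+j}\le\{B_{2j}\,q_n(A)\}^{1/2}.
\end{equation}

By (\ref{rank}), $F_{q_{n+1}}=F_{g_n}\circ F_{q_n}$, so $h_n/\kappa(g_n)=g_n^*\circ F_{q_{n+1}}$. Hence
\[
z_{n+1}/z_n=(g_{n+1}/g_n^*)\circ F_{q_{n+1}},
\]
which tends to $1$ in probability under $q_{n+1}$ by (\ref{ratio}). Also $b_{n+1}q_{n+1}=b_nq_nz_n$. So $e_{n,n+j}/q_{n+j}$ is a product of $|j|$ factors $(z_n/z_{n+i})^{\pm1}$ with $|i|\le|j|$, and it too tends to $1$ in probability. The exceptional sets are controlled by (\ref{ui}). We conclude that for each fixed integer $j$,
\begin{equation}\label{local}
\|e_{n,n+j}-q_{n+j}\|\to0,\qquad z_n/z_{n+j}\to1\ \mbox{ in probability under }q_{n+j}.
\end{equation}

\smallskip
{\em Step 3: the mixture.} We have $q_n(|\ln h_n|>M)\le(1+B_{-1})e^{-M}$. So by (\ref{ui}), for each $k\ge1$ there is $M_k>0$ such that
\begin{equation}\label{trunc}
\int_{\{|\ln h_n|>M_k\}}e_{n,t}\le1/k\qquad\mbox{whenever }|t-n|\le2k^2 .
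\end{equation}
Choose increasing integers $L_k\ge2(k+1)^3(M_k+1)$. By (\ref{local}) we can then choose integers $0=n_1<n_2<\cdots$ such that, for $k\ge2$, we have $n_k-n_{k-1}\ge2L_k$ and
\begin{equation}\label{good}
\|e_{n,t}-q_t\|\le\frac1k,\qquad q_t\Big(\Big|\ln\frac{z_n}{z_t}\Big|>\frac1k\Big)\le\frac1k\qquad\mbox{if }n\ge n_k,\ |t-n|\le L_k .
\end{equation}
Let $k(x)=k$ for $x\in[n_k,n_{k+1})$. The spacing of the $n_k$ ensures that
\begin{equation}\label{slow}
x\ge n_2,\quad|y-x|\le L_{k(x)}\qquad\Longrightarrow\qquad|k(y)-k(x)|\le1 .
\end{equation}

Let $w$ be the convex function with $w(0)=0$ and $w'(x)=\int_0^xk(y)^{-3}\,dy$. Define
\[
\omega_{n,t}=\exp\{w(n)+(t-n)w'(n)-w(t)\},\qquad E_n=\{|\ln h_n|\le M_{k(n)}\}.
\]
Put $Z_n=z_ne^{w'(n)}$. Let $a_n=0$ for $n<n_2$, and $a_n=b_ne^{w(n)}q_nZ_n^{-n}\one_{E_n}$ for $n\ge n_2$. Then
\begin{equation}\label{piece}
a_nZ_n^t=b_te^{w(t)}\,\omega_{n,t}\,e_{n,t}\one_{E_n},\qquad n\ge n_2,\ t\ge0 .
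\end{equation}

We bound $\eta_{n,t}=\omega_{n,t}\int_{E_n}e_{n,t}$ for $n\ge n_2$. Write $l=k(n)$ and $j=|t-n|$.

If $j\le L_l$, then (\ref{slow}) gives $w''\ge(l+1)^{-3}$ between $n$ and $t$, and $l\le k(t)+1$. Thus $-\ln\omega_{n,t}\ge j^2/\{2(l+1)^3\}$, while $\int e_{n,t}\le2$ by (\ref{good}).

If $j>L_l$, we use the fact that $-\ln\omega_{n,t}$ is convex in $t$ and vanishes at $t=n$. Comparison with $t=n\pm L_l$ gives
\[
-\ln\omega_{n,t}\ge\frac{jL_l}{2(l+1)^3}\ge j(M_l+1),
\]
while $\int_{E_n}e_{n,t}\le e^{jM_l}$ by the first bound in (\ref{ui}).

In both cases,
\begin{equation}\label{tail}
\eta_{n,t}\le e^{-|t-n|}+2\exp\Big\{-\frac{(t-n)^2}{2(k(t)+2)^3}\Big\}.
\end{equation}
So every $s_t$ is finite, and it is positive by (\ref{trunc}) with $t=n$. Let $f$ and $V_t$ be given by Proposition~\ref{weave} with $\epsilon_t=2^{-t}$.

\smallskip
{\em Step 4: the orbit of $f$.} Let $t\to\infty$, so that $k=k(t)\to\infty$. Call $n$ {\em near} if $|n-t|\le k^2$. By (\ref{tail}), the sum of $\eta_{n,t}$ over the other $n$ tends to $0$.

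For near $n$ and large $t$, (\ref{slow}) gives $|k(n)-k|\le1$, and so $k^2\le2k(n)^2\le L_{k(n)}$. Hence (\ref{trunc}) and (\ref{good}) apply with $k(n)$ in place of $k$, giving
\[
\|e_{n,t}\one_{E_n}-q_t\|\le2/(k-1).
\]
On $[t-k^2,t+k^2]$ we have $(k+1)^{-3}\le w''\le(k-1)^{-3}$. Therefore
\[
W_t:=\sum_{n\ \rm near}\omega_{n,t}=(1+o(1))\sqrt{2\pi k^3},\qquad\max_{n\ \rm near}|w'(n)-w'(t)|\to0 .
\]

Inserting these estimates in (\ref{piece}) has two consequences. First, $s_t=(1+o(1))\,b_te^{w(t)}\sqrt{2\pi k^3}$, whence
\[
s_{t+1}/s_t=(1+o(1))\,c_te^{w'(t)}.
\]
Second, $\PP_t$ is within $o(1)$ in total variation of the law under which $X\sim q_t$ and, independently, $N$ takes each near value $n$ with probability $\omega_{n,t}/W_t$. In particular $\|p_t-q_t\|\to0$, and by (\ref{good}), $z_N(X)/z_t(X)\to1$ in probability. Also $\PP_t(N<t/3)\to0$, because $k^2\le L_k\le t/2$.

Put $U_t=F_{q_t}(X)$, whose law under $\PP_t$ tends to $\U$ in total variation. Recall that $z_t(X)=c_tg_t(U_t)$. Proposition~\ref{weave}(ii),(iii) and Proposition~\ref{cont}(i) now give
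\[
f^{t*}(V_t)/g_t(U_t)\to1,\qquad V_t-U_t\to0\qquad\mbox{in probability under }\PP_t .
\]
Along any subsequence on which $g_t\to g$, it follows that $(V_t,f^{t*}(V_t))$ converges in distribution to $(U,g(U))$. Since $V_t\sim\U$, Proposition~\ref{cont}(ii) gives $f^{t*}\to g$ along that subsequence. By relative compactness, $\|f^{t*}-g_t\|\to0$. \qed

\noindent{\bf Remark} For unimodal $f$ of infinite $*$-order on the line, the orbit is relatively compact exactly when $\kappa(f^{n*})=\mu_n\mu_{n+2}/\mu_{n+1}^2$ is bounded. This is the hypothesis of Theorem~2.6 of Staudte \& Xia (2018). Necessity follows from Proposition~\ref{closed}. For sufficiency, the iterates are unimodal and bounded in $L_2$, so Helly's selection theorem and uniform integrability apply.

\subsection{Limit sets}

\begin{definition}
The {\em limit set} of an orbit is its set of limit points in $\D$. A map $T$ of a non-empty compact metric space into itself is {\em chain transitive} if, for all points $v,v'$ and all $\epsilon>0$, there is a chain $v=v_0,\dots,v_m=v'$ in that space, with $m\ge1$, such that each $v_{i+1}$ is within $\epsilon$ of $Tv_i$.
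\end{definition}

\begin{thm}\label{sets}
\begin{description}
\item{(i)} A non-empty compact set $\Omega\subset\D$ is the limit set of a relatively compact orbit if and only if $*$ maps $\Omega$ into itself and is chain transitive on $\Omega$.
\item{(ii)} For every homeomorphism $T$ of a compact metric space $K$, there is a continuous injection $\iota:K\to\D$ with $\iota(v)^*=\iota(Tv)$. When $d=1$, each $\iota(v)$ can be taken smooth and strictly increasing.
\item{(iii)} Up to topological conjugacy, the restrictions of $*$ to the sets in (i) are exactly the chain transitive homeomorphisms of compact metric spaces.
\end{description}
\end{thm}

\noindent{\bf Remark} The passage from shadowing to limit sets follows Bowen (1975). The coding in (ii) is modelled on the representation of flows by translates of functions (Kakutani, 1968).

\medskip
{\bf Proof of Theorem \ref{sets}:} (i) Let $\Omega$ be such a limit set. Step~1 above shows that $*$ maps $\Omega$ continuously onto itself. It also gives $g_n\in\Omega$, with limit set $\Omega$, such that $\|g_{n+1}-g_n^*\|\to0$. To join $g$ to $h$, take large $n<n'$ with $g_n$ close to $g$ and $g_{n'}$ close to $h$, and use the chain $g,g_{n+1},\dots,g_{n'-1},h$.

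Conversely, for $m=1,2,\dots$ take a chain with errors less than $1/m$ that starts and ends at a fixed $g_0\in\Omega$ and visits a finite $1/m$-net of $\Omega$. Their concatenation has limit set $\Omega$. It satisfies Theorem~\ref{main}(ii), because $*$ is continuous on $\Omega$ by Proposition~\ref{closed}.

(ii) It suffices to treat $d=1$, since for larger $d$ we may use densities depending on the first coordinate only. Let $\phi_i:K\to[0,1]$, $i\ge1$, be continuous functions that separate points. Let $\chi_i\ge0$ be non-zero smooth functions with disjoint supports in $(0,1/3)$, whose derivatives of orders $0,\dots,i$ are bounded by $2^{-i}$. Put
\[
\beta_v(y)=1+\sum_{j\in\mathbb Z}\sum_{i\ge1}\phi_i(T^jv)\chi_i(y-j),\qquad r^v_t(y)\propto\varphi(y-t)\beta_v(y),\qquad\iota(v)=[r_0^v,r_1^v].
\]
Then $\iota(v)$ is a multiple of $\exp Q_{r_0^v}$, so it is smooth and strictly increasing. It depends continuously on $v$, by dominated convergence and Proposition~\ref{cont}. Since $\beta_v(y+1)=\beta_{Tv}(y)$, we have $r_{t+1}^v(y+1)=r_t^{Tv}(y)$. Proposition~\ref{expfam} then gives $\iota(v)^*=\iota(Tv)$.

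If $\iota(v)=\iota(v')$, the two quantile functions differ by a constant. So $\varphi(y)\beta_v(y)=c\,\varphi(y+a)\beta_{v'}(y+a)$ for some $a$ and $c$. There is an open interval on which both $\beta$ factors equal $1$, and this forces $a=0$ and $c=1$. Hence $\beta_v=\beta_{v'}$ and $v=v'$.

(iii) In view of (i), (ii) and Step~1, we need only check that $*$ is one-to-one on positive square-integrable members $g$ of $\D$. Now $[g,1]$ is proportional to $1/g^*$, and $F_{[g,1]}=Q_g$ by (\ref{rank}). So $g^*$ determines $Q_g$, and hence $g$. \qed

\subsection{Examples of limit sets}

\subsubsection*{Example 1: Drifting along fixed points.}
For real $\sigma$, let $\ell_\sigma(u)=\exp\{\sigma\Phi^{-1}(u)-\sigma^2/2\}$, $0<u<1$. Its quantile function is $\Phi(\Phi^{-1}(u)+\sigma)$, so $\ell_\sigma^*=\ell_\sigma$. Take $\sigma_n=\sin\ln(n+1)$. By Theorem~\ref{main}, some $f$ satisfies $\|f^{n*}-\ell_{\sigma_n}\|\to0$. Its orbit comes arbitrarily close to the uniform density $\ell_0$, yet returns forever to the vicinity of $\ell_1$ and of $\ell_{-1}$. More generally, every non-empty compact connected set of fixed points is a limit set.

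\subsubsection*{Example 2: Information lost and regained.}
Let $g\in\D$ be bounded and bounded away from zero. For $t\in\mathbb Z$ put $r_t\propto g^t$ and $g_{(t)}=[r_t,r_{t+1}]$. This is a two-sided orbit with $g_{(0)}=g$, and its members are uniformly bounded above and away from zero. As in Staudte \& Xia (2018), the product of the numbers (\ref{kappa}) telescopes, giving $\prod_t\kappa(g_{(t)})\le\sup g/\inf g$. Hence $g_{(t)}\to1$ as $t\to+\infty$ and also as $t\to-\infty$. The set $\{1\}\cup\{g_{(t)}:t\in\mathbb Z\}$ is therefore chain transitive, and so it is a limit set.

It also follows that $H(g)=\int g\ln g$ cannot be monotone along this two-sided orbit unless $g=1$, since it tends to $0$ at both ends.

\subsubsection*{Example 3: Cycles and chaos.}
In Theorem~\ref{sets}(ii), take $T$ to be a cyclic permutation, an irrational rotation, or the shift on $\{0,1\}^{\mathbb Z}$. We obtain smooth increasing densities whose orbits have any given period, are dense in a closed curve, or encode an arbitrary sequence of coin tosses.

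\section{Limiting shapes}

\subsection{Limits in $L_1$ norm}

\begin{definition}\label{elem}
Let $\sigma>0$, and let $\theta$ be a real function on $\R\times(0,1)^{d-1}$ with period $1$ in $x_1$. For either choice of sign put
\[
\xi(x)=\pm\sigma x_1+\theta(x),\qquad r\propto\varphi\circ\xi,\qquad g=\exp\{\sigma\,\xi\circ Q_r-\sigma^2/2\}.
\]
We call $g$ an {\em elementary shape} with parameter $\sigma$.

Set $\LL_0(\sigma)=\emptyset$. For $d\ge1$, let $\LL_d(\sigma)$ consist of those $g\in\D$ for which there is an open set $O\subset(0,1)$ such that:
\begin{description}
\item{(a)} for each component $(a,b)$ of $O$, the function $g(a+(b-a)u_1,u_2,\dots,u_d)$ is an elementary shape with parameter $\sigma$;
\item{(b)} for almost every $u_1\notin O$, the section $g(u_1,\cdot)$ belongs to $\LL_{d-1}(\sigma)$.
\end{description}
\end{definition}

The function $\varphi\circ\xi$ is integrable for every $\theta$, because $\sum_{j\in\mathbb Z}\varphi(y+j\sigma)$ is bounded in $y$. On the line, (b) says that $O$ has full measure. So $\LL_1(\sigma)$ consists of elementary shapes placed side by side.

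\begin{thm}\label{fixed}
For $g\in\D$, the following are equivalent:
\begin{description}
\item{(i)} $\|f^{n*}-g\|\to0$ for some density $f$ of infinite $*$-order;
\item{(ii)} $g$ is square integrable and $g^*=g$;
\item{(iii)} $g=1$, or $g\in\LL_d(\sigma)$ for some $\sigma>0$.
\end{description}
The convergence in (i) then holds in $L_r$ for every finite $r\ge1$. With $\sigma=0$ for the uniform density, $\int g^j=e^{j(j-1)\sigma^2/2}$ for all integers $j$, and the symmetrized Kullback--Leibler divergence $\int(g-1)\ln g$ equals $\sigma^2$.
\end{thm}

\noindent{\bf Remark} The possible laws of $g(U)$, and their lognormal moments, are those in the literature on size biasing cited in the Introduction. The theorem adds the determination of $g$ itself.

\medskip
{\bf Proof of Theorem \ref{fixed}:} Proposition~\ref{closed} shows that (i) implies (ii), and for the converse we take $f=g$. Under (i), the same proposition shows that $\kappa(f^{n*})$ is bounded. By (\ref{moments}), so is $\int(f^{n*})^j$ for each $j\ge1$, and convergence in $L_r$ follows.

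A fixed point $g$ is positive. Writing $\kappa(g)=e^{\sigma^2}$, we obtain its moments from (\ref{moments}). Its divergence is $\E\ln g(Q_g(U))-\E\ln g(U)=\sigma^2$. The case $\sigma=0$ occurs only for $g=1$.

For a positive $g\in\D$, being a fixed point with $\kappa(g)=e^{\sigma^2}$ is equivalent to
\begin{equation}\label{fix}
g\circ F_g=e^{-\sigma^2}g .
\end{equation}
It remains to prove that for $\sigma>0$ the positive solutions of (\ref{fix}) form the class $\LL_d(\sigma)$. We use induction on $d$. In dimension $0$ the only density is the constant $1$, which is not a solution.

\smallskip
{\em Elementary shapes are solutions.} The densities $r_t\propto\varphi(\xi-t\sigma)$ form an exponential family. For integer $t$ they are the translates of $r_0$ by $\pm t$ in the first coordinate. So $g=[r_0,r_1]=[r_1,r_2]=g^*$ by Proposition~\ref{expfam}, and $\kappa(g)=\int r_1^2/r_0=e^{\sigma^2}$.

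\smallskip
{\em Reduction to one component.} Let $G$ be the first marginal distribution function of a positive $g\in\D$. If $G$ fixes $a$ and $b$, then $F_g$ maps the slab $\{a<u_1<b\}$ to itself. On that slab, (\ref{fix}) is the same equation for the rescaled density in Definition~\ref{elem}(a). Almost everywhere on $\{G(u_1)=u_1\}$ we have $G'=1$. There the section $g(u_1,\cdot)$ is a density, and (\ref{fix}) is the same equation for that section.

If $g\in\LL_d(\sigma)$, then $G$ fixes every point outside $O$, so $g$ is a solution. Conversely, for a solution take $O=\{u_1:G(u_1)\ne u_1\}$. Then (b) holds by induction. To obtain (a), it suffices to show that a solution is elementary when $G$ has no fixed point in $(0,1)$.

\smallskip
{\em The case of one component.} Write $F=F_g$ and $Y=(\ln g+\sigma^2/2)/\sigma$. Then
\[
Y\circ F=Y-\sigma,\qquad g=\varphi(Y-\sigma)/\varphi(Y).
\]
The map $F$ is a bijection modulo null sets. It preserves the measure $\nu(du)=du/\varphi(Y(u))$, since for $\psi\ge0$,
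\[
\int\psi\,d\nu=\int\frac{\psi\circ F}{\varphi(Y\circ F)}\,g\,du=\int\psi\circ F\,d\nu .
\]
The iterates $G^j(1/2)$, $j\in\mathbb Z$, run monotonically from one end of $(0,1)$ to the other. So the slab $A$ on which $u_1$ lies between $1/2$ and $G(1/2)$ meets almost every two-sided $F$-orbit exactly once. The same is true of $A'=\{0\le Y<\sigma\}$. Hence
\[
\nu(A)=\sum_j\nu(A\cap F^jA')=\sum_j\nu(F^{-j}A\cap A')=\nu(A')\le1/\varphi(\sigma).
\]

Let $S_1(u_1)$ be the signed $\nu$-measure of the slab from $1/2$ to $u_1$, divided by $\nu(A)$. Let $(S_2,\dots,S_d)$ be the Rosenblatt map of the density proportional to $1/\varphi(Y(u_1,\cdot))$. Then $S$ is order-preserving, and it carries $\nu/\nu(A)$ to Lebesgue measure on $\R\times(0,1)^{d-1}$.

The map $S\circ F\circ S^{-1}$ is order-preserving and preserves Lebesgue measure. Its first coordinate is therefore a translation, by $S_1(G(1/2))\in\{-1,1\}$. Applying (\ref{rank}) to uniform distributions on unit slabs shows that it leaves the other coordinates unchanged. The function $\xi=Y\circ S^{-1}$ decreases by $\sigma$ under this translation, so it has the form in Definition~\ref{elem}. Finally, $S(U)$ has density $r=\nu(A)\,\varphi\circ\xi$, and (\ref{rank}) gives $S=Q_r$. Thus $g=\exp\{\sigma\,\xi\circ Q_r-\sigma^2/2\}$. \qed

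\subsection{Weak limits and limits of the even iterates}

The restrictions found so far arise when consecutive iterates are both controlled in $L_1$. They disappear when only every second iterate is.

\begin{thm}\label{free}
For every sequence $(g_n)_{n\ge0}$ in $\D$ there is an $f\in\D$ of infinite $*$-order such that
\begin{description}
\item{(i)} $\int\psi\,(f^{n*}-g_n)\to0$ for every continuous $\psi$ on $[0,1]^d$; and
\item{(ii)} $\|f^{n*}-g_n\|\to0$ as $n\to\infty$ through even values.
\end{description}
\end{thm}

{\bf Proof of Theorem \ref{free}:} By approximation in $L_1$, we may assume that each $g_t$ is Lipschitz and bounded away from zero. Let $\Lambda_t$ bound both $g_t$ and its Lipschitz constant, and choose decreasing $\epsilon_t>0$ with $\epsilon_t\Lambda_t\to0$. Define $q_t$ and $h_t$ by (\ref{axis}); each is bounded and bounded away from zero. For constants $y_n>0$, define $Z_n$ and $a_n$ by
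\[
Z_n=y_nh_{2n},\qquad a_nZ_n^t=y_n^{t-2n+1/2}\,q_{2n}h_{2n}^{t-2n}.
\]
For $t<2n$ the last expression tends uniformly to $0$ as $y_n\to\infty$. For $t=2n$ and $t=2n+1$ it equals $y_n^{1/2}q_t$ and $y_n^{3/2}q_t$, respectively.

Choose $y_0,y_1,\dots$ successively, subject to two requirements on $y_n$. At $t=2n$ and $t=2n+1$, the earlier terms sum to at most $\epsilon_t/2$ times the $n$th term. At each $t<2n$, the $n$th term is at most $2^{-n-1}\epsilon_t$ times the term with index $\lfloor t/2\rfloor$. Then, pointwise,
\[
\sum_{n\ne\lfloor t/2\rfloor}a_nZ_n^t\le\epsilon_t\,a_{\lfloor t/2\rfloor}Z_{\lfloor t/2\rfloor}^t,\qquad t\ge0 .
\]
So $s_t<\infty$, and $p_t$ is proportional to $q_t$ times a function with values in $[1,1+\epsilon_t]$. This gives
\[
\|p_t-q_t\|\le\epsilon_t,\qquad|F_{p_t}-F_{q_t}|\le\epsilon_t,\qquad\PP_t(N\ne\lfloor t/2\rfloor\mid X)\le\epsilon_t .
\]
Take $f$ and $V_t$ from Proposition~\ref{weave}, and put $U_t=F_{q_t}(X)$. For $t\ge2$ we have $\lfloor t/2\rfloor\ge t/3$, so $|V_t-U_t|$ has mean at most $4\epsilon_t$ under both $\PP_t$ and $\PP_{t+1}$.

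(i) Under $\PP_{t+1}$, $V_t$ has density $f^{t*}$, while the density of $U_t$ is within $\epsilon_t$ of $[q_t,q_{t+1}]=g_t$ in $L_1$. Now use the uniform continuity of $\psi$.

(ii) Let $t=2n$. On $\{N=n\}$ we have $f^{t*}(V_t)=g_t(U_t)\,y_ns_t/s_{t+1}\ge g_t(U_t)/(1+\epsilon_t)$. Hence
\[
\|f^{t*}-g_t\|=2\,\E_t\{g_t(V_t)-f^{t*}(V_t)\}^+\le12\,\epsilon_t\Lambda_t\to0 .
\]
\qed

\subsection{Examples of limiting shapes}

\subsubsection*{Example 4: Fixed points on the line.}
The choice $\theta=0$ gives $\ell_{\pm\sigma}$ of Example~1. Joining these two gives the U-shaped fixed point $\ell_\sigma(|2u-1|)$. The choice $\xi(x)=\sigma\lfloor x\rfloor$ gives a histogram with heights $e^{\sigma^2(j-1/2)}$ and widths proportional to $e^{-\sigma^2j^2/2}$, $j\in\mathbb Z$. The choice $\xi(x)=\sigma(x+\sin2\pi x)$ gives a smooth fixed point with infinitely many modes. The integrals $\int g^j$, $j\in\mathbb Z$, are the same for all of them.

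\subsubsection*{Example 5: Normal, Cauchy and exponential shapes.}
The pdQs of these distributions have $\int1/f^*=\infty$, because their supports have infinite length. By Step~1 in the proof of Theorem~\ref{main}, none is a limit point of a relatively compact orbit. By Theorem~\ref{free}, each is nevertheless the weak limit of an orbit and the $L_1$ limit of its even terms.

\subsubsection*{Example 6: Singular limits and a universal density.}
Every probability distribution on $[0,1]^d$ is a weak limit of densities. By Theorem~\ref{free} it is therefore the weak limit of an orbit; this includes point masses and the Cantor distribution. If instead $(g_{2n})$ runs through a countable dense subset of $\D$, visiting each member infinitely often, we obtain one density whose orbit is dense in $\D$. It is an analogue of Doeblin's universal law for sums (Feller, 1971, Section XVII.9).

\section{Summary and Discussion}\label{sec:summary}

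For relatively compact orbits, the only constraint on long-run behaviour is that the pdQ recursion should hold in the limit. This determines their limit sets, which realize every chain transitive homeomorphism of a compact metric space. The orbits that converge in $L_1$ have as limits the uniform density and the shapes in the classes $\LL_d(\sigma)$. Weak limits are arbitrary. Thus the loss of shape that Staudte \& Xia (2018) established for bounded densities is one possibility among many. Each iteration shifts attention to higher values of $f$, and an unbounded density can store new shapes at every height.

Three limitations should be noted. The densities produced by Theorems~\ref{main} and~\ref{free} are obtained by interleaving, and we claim no smoothness for them. The theorems say which behaviours occur, but they do not describe the domain of attraction of a given limit. Finally, for $d\ge2$ the Rosenblatt map depends on the order of the coordinates. One could instead define the pdQ by optimal transport. Our proofs rely on the composition rule (\ref{rank}), which optimal transport maps do not obey, and we do not know whether Theorem~\ref{main} holds for that definition.

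\end{document}
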